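# Erratic Extremism: the Exact Time to Consensus

Claude

*Autonomous unpublished manuscript*

### (sharp gathering times on the line, and gathering in the plane)

**Abstract.** In the opinion model of Rabinovich and Bruckstein, $N\ge4$ agents hold positions on the real line and only the two extremists move. Each takes a unit step toward the group with probability $1-\varepsilon$, and away from it with probability $\varepsilon$. We find the exact distribution of the time $T$ at which the other agents first fit in a unit interval, for every initial constellation. If their initial span is $L>1$, each extremist starts within distance $g$ of them, and $\varepsilon<1/2$, then
$$\mathbb E\,T\le \frac{N\lceil L\rceil/4+\lceil g\rceil-1}{1-2\varepsilon}.$$
This divides the leading term of the known bound by four and removes its dependence on the fractional parts of the positions. The constant $1/4$ is optimal. Consensus is still certain at $\varepsilon=1/2$, but not beyond.

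We also prove gathering for the planar model that Rabinovich and Bruckstein proposed and simulated, in which all corners of the convex hull jump along their bisectors. For $0<\varepsilon<1/2$, the whole population enters a disk of radius $10.5$ in finite expected time, whatever the value of $N$. The planar time bound has the optimal leading term as the initial spread grows, but its additive constant is very large in $N$.

## 1 Introduction

Most mathematical accounts of how a society comes to agree rest on averaging. In [DeGroot 1974] each agent repeatedly adopts a fixed weighted mean of the current opinions. In [Friedkin and Johnsen 1990] agents also keep some loyalty to their initial views, and in [Hegselmann and Krause 2002] they listen only to like-minded peers.

A different mechanism was put forward in [Rabinovich and Bruckstein 2018]. Moderate agents never reconsider their opinions, while the two extremists do so constantly, with a bias toward moderation. Order the initial positions as $x_1\le\dots\le x_N$, and let the moderate "core" have span $x_{N-1}-x_2=1+S_0>1$. The main result of that paper, its Theorem 4, bounds the time $T$ for the core to shrink to unit length. For $\varepsilon<1/2$ it reads
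$$\mathbb E\,T<\frac{N\big(S_0+\lceil\log_2(S_0/d)\rceil\big)+(x_N-x_1-S_0-1)}{1-2\varepsilon}.\tag{1}$$
Here $d>0$ is the least distance modulo one between two initial positions. For $d=0$ the expectation is shown to be finite. The work later appeared as [Rabinovich and Bruckstein 2021]. Our quotations and comparisons refer to the 2018 text, and we know of no sharper bound for the model.

Two matters were left unresolved. First, the simulated times were about eight times smaller than (1), and this was explained only heuristically. Second, a planar version of the rule was seen to gather in simulations, and its analysis was left for the future.

Related planar rules are known in swarm robotics. Continuous motion along bisectors was proposed in [Gordon et al. 2004], and [Bellaiche and Bruckstein 2015] proved that it gathers because the perimeter of the convex hull decreases. In discrete time, [Gordon et al. 2005] used a randomized rule under which, with positive probability, one agent moves alone and lowers the variance. We borrow the perimeter, the variance, and the idea of exhibiting one favorable sequence of moves. Neither proof applies directly, since here unit jumps can overshoot and all corners must jump at once.

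We address both matters. Section 2 describes the models and lists the results, and Section 3 collects facts about random walks. Section 4 solves the gathering problem on the line by refining the "fence" argument of Rabinovich and Bruckstein. Section 5 treats the plane. Section 6 accounts for the factor of eight, and Section 7 lists what remains open.

## 2 Model Description

On the line there are $N\ge4$ agents, renamed after every step so that $x_1(t)\le\dots\le x_N(t)$. We write $x_i=x_i(0)$.

> **Decision rule on the line.** The agent of rank $1$ jumps by $+1$ with probability $1-\varepsilon$ and by $-1$ otherwise. Simultaneously and independently, the agent of rank $N$ jumps by $-1$ with probability $1-\varepsilon$ and by $+1$ otherwise. No other agent moves.

Positions may coincide. One agent still moves at each end, as in [Rabinovich and Bruckstein 2018]. The *core* is the interval $[x_2(t),x_{N-1}(t)]$, and
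$$T=\inf\{t:\ x_{N-1}(t)-x_2(t)\le1\}.$$
Throughout we write
$$\delta=1-2\varepsilon,\qquad L=x_{N-1}-x_2,\qquad g=\max(x_2-x_1,\ x_N-x_{N-1}).$$
We assume $L>1$, since otherwise $T=0$.

In the plane there are $N\ge2$ agents at points $z_1(t),\dots,z_N(t)$. At a vertex $v$ of their convex hull, let $n_v$ be the outward unit vector along the angle bisector. If the hull is a segment, $n_v$ points away from the other endpoint.

> **Decision rule in the plane.** At every vertex $v$, simultaneously and independently, one agent jumps to $v-n_v$ with probability $1-\varepsilon$ and to $v+n_v$ otherwise. No other agent moves.

If all agents coincide we let them rest; this convention does not affect the results. Let $\Pi(t)$ be the perimeter of the hull, a segment being counted twice, and let
$$T_{\rm pl}=\inf\{t:\ \Pi(t)\le42\}.$$

We shall establish the following.

1. For every $\varepsilon$, $T$ is an explicit function of two independent random walks (Theorem 1).
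2. For $\varepsilon<1/2$, $T$ differs from $W/\delta$ by $O(\sqrt{W/\delta^3})$ in mean square, where $W$ is an explicit integer determined by the initial positions (Theorem 2).
3. For $\varepsilon<1/2$, $\mathbb E\,T\le(N\lceil L\rceil/4+\lceil g\rceil-1)/\delta$, and this is sharp (Theorem 3).
4. $T$ is almost surely finite exactly when $\varepsilon\le1/2$. For a fixed constellation, $\mathbb E\,T$ diverges only logarithmically as $\varepsilon\uparrow1/2$ (Theorem 4).
5. For $0<\varepsilon<1/2$, $\mathbb E\,T_{\rm pl}$ is finite and grows at most linearly with the initial spread (Theorem 5).

## 3 Some Facts About Random Walks and Their Maxima

Let $S_t$ start at $0$ and move by $+1$ with probability $1-\varepsilon$ and by $-1$ otherwise. Put
$$M_t=\max_{0\le s\le t}S_s,\qquad \tau_m=\inf\{t:S_t=m\},\qquad \mu_t(m)=\mathbb P(M_t=m).$$
A superscript $0$ refers to the unbiased walk, $\delta=0$. The facts in Sections 3.1 and 3.2 are classical [Feller 1968, Chapters III, XI and XIV].

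### 3.1 The time to reach a level

For $m,t\ge1$ we have $\mathbb P(\tau_m=t)=\frac mt\,\mathbb P(S_t=m)$. This makes $\mu_t(m)=\mathbb P(\tau_m\le t)-\mathbb P(\tau_{m+1}\le t)$ explicit. For $\varepsilon<1/2$,
$$\mathbb E\,\tau_m=\frac m\delta,\qquad \operatorname{Var}\tau_m=\frac{4\varepsilon(1-\varepsilon)m}{\delta^3}.\tag{2}$$

### 3.2 The maximum without a favorable bias

For the unbiased walk and fixed $m\ge0$,
$$\mu^0_t(m)=\mathbb P^0\big(S_t\in\{m,m+1\}\big)\sim\sqrt{\frac2{\pi t}}\qquad(t\to\infty).\tag{3}$$
For $\varepsilon>1/2$, with $\rho=(1-\varepsilon)/\varepsilon$,
$$\mathbb P(M_\infty=m)=(1-\rho)\rho^m.\tag{4}$$

### 3.3 The time two maxima spend at given levels

**Lemma 1.** *For fixed integers $m,n\ge0$, as $\delta\downarrow0$,*
$$\sum_{t\ge0}\mu_t(m)\mu_t(n)\sim\frac4\pi\ln\frac1\delta .$$

*Proof.* Let $\beta=\sqrt{(1+\delta)/(1-\delta)}$. Comparing the probabilities of individual paths gives
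$$\mu_t(m)=(1-\delta^2)^{t/2}\,\mathbb E^0\big[\beta^{S_t};\,M_t=m\big].$$
Since $S_t\le M_t$, the sum is at most $\beta^{m+n}\sum_t(1-\delta^2)^t\mu^0_t(m)\mu^0_t(n)$. By (3) this is asymptotic to $\frac2\pi\ln\delta^{-2}$.

For the lower bound, stopping the unbiased walk at $\tau_m$ gives $\mathbb E^0[S_t;M_t\ge m]=m\,\mathbb P^0(M_t\ge m)$. Subtracting the same identity for $m+1$ gives $\mathbb E^0[S_t;M_t=m]\ge-1$. Jensen's inequality then yields, for $t\ge m$,
$$\mu_t(m)\ge\mu_t^0(m)\,(1-\delta^2)^{t/2}\,\beta^{-1/\mu^0_t(m)}.$$
By (3), the last two factors tend to $1$ uniformly for $m\le t\le t_\delta:=\delta^{-2}/\ln(1/\delta)$. The sum is therefore at least $(1-o(1))\frac2\pi\ln t_\delta\sim\frac4\pi\ln\frac1\delta$. ∎

## 4 Analysis of the Gathering Process on the Line

Let $S^L_t$ be the number of inward jumps minus the number of outward jumps made at the left end in the first $t$ steps, whichever agents made them. Define $S^R_t$ likewise at the right end. These are independent copies of the walk of Section 3. Their maxima and passage times are denoted $M^L,M^R,\tau^L,\tau^R$.

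### 4.1 The action of one extremist

Place fences at $a$ and $a+1$, where $a$ is any real number. With $\lceil y\rceil_+=\max(\lceil y\rceil,0)$, define
$$B(a)=\begin{cases}0,&a\le x_2,\\ \sum_i\lceil a-x_i\rceil_+-1,&a>x_2,\end{cases}$$
$$A(a)=\begin{cases}0,&a+1\ge x_{N-1},\\ \sum_i\lceil x_i-a-1\rceil_+-1,&a+1<x_{N-1}.\end{cases}$$
Both take nonnegative integer values. The function $B$ is nondecreasing and $A$ is nonincreasing. They count the net jumps needed to sweep all agents but one past the left and the right fence. The next lemma is a pathwise form of the count in [Rabinovich and Bruckstein 2018, Theorem 1].

**Lemma 2.** *Let $a\in\mathbb R$ and $t\ge0$.*

*(a) If $x_N(s)\ge a+1$ for all $s<t$, then $x_2(t)\ge a$ if and only if $M^L_t\ge B(a)$.*

*(b) If $x_1(s)\le a$ for all $s<t$, then $x_{N-1}(t)\le a+1$ if and only if $M^R_t\ge A(a)$.*

*Proof.* By symmetry it suffices to prove (a). During the first $t$ steps, every jump of the right extremist begins and ends in $[a,\infty)$. Hence once $x_2(s)\ge a$ holds, it continues to hold up to time $t$. This settles the case $a\le x_2$.

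Let $a>x_2$, and let $\theta$ be the first time with $x_2(\theta)\ge a$. Put $Q(s)=\sum_i\lceil a-x_i(s)\rceil_+$. Before time $\min(\theta,t)$ the left extremist lies below $a$, so each of its inward jumps lowers $Q$ by one and each outward jump raises $Q$ by one. The right extremist does not affect $Q$. Thus
$$Q(s)=B(a)+1-S^L_s\qquad\text{for } s\le\min(\theta,t).$$

If $\theta>t$, at least two agents lie below $a$ at each time $s\le t$. Then $Q(s)\ge2$, and so $M^L_t<B(a)$.

If $\theta\le t$, the left extremist has just jumped into $[a,\infty)$ at time $\theta$. Hence $a-1\le x_1(\theta-1)\le x_2(\theta-1)<a$. The only agent still below $a$ is the one at $x_2(\theta-1)$. Therefore $Q(\theta)=1$ and $S^L_\theta=B(a)$. ∎

### 4.2 The joint action of both extremists

The proof of (1) moves the fences in stages. Here we consider all positions of the fences at once. Define
$$Y=\{(m,n)\in\mathbb Z_{\ge0}^2:\ \text{no } a \text{ satisfies both } B(a)\le m \text{ and } A(a)\le n\}.$$
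This set is closed under decreasing either coordinate. It contains $(0,0)$ because $L>1$. It is finite because $B(x_2)=0$ and $A(x_{N-1}-1)=0$.

**Theorem 1.** *For every $\varepsilon\in[0,1]$ and every realization of the jumps,*
$$T=\min_{a\in\mathbb R}\ \max\big(\tau^L_{B(a)},\ \tau^R_{A(a)}\big).\tag{5}$$
*Equivalently, $T$ is the time at which $(M^L_t,M^R_t)$ leaves $Y$. In particular,*
$$\mathbb P(T>t)=\sum_{(m,n)\in Y}\mu_t(m)\,\mu_t(n).\tag{6}$$

*Proof.* If $s<T$, the right extremist lands at or above $x_{N-1}(s)-1>x_2(s)$. Hence $x_2(s+1)\ge x_2(s)$, and symmetrically $x_{N-1}(s+1)\le x_{N-1}(s)$. So the cores are nested up to and including time $T$.

Suppose $T$ is finite. The core at time $T$ has length at most $1$, and it lies inside the core at time $T-1$, which is longer than $1$. Choose an interval $[a,a+1]$ that contains the former and is contained in the latter. Both parts of Lemma 2 apply with $t=T$. They give $M^L_T\ge B(a)$ and $M^R_T\ge A(a)$, so the right side of (5) is at most $T$.

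Conversely, suppose that $M^L_t\ge B(a)$ and $M^R_t\ge A(a)$ for some $a$ and some $t<T$. The core at time $t$ is not contained in $[a,a+1]$, so by symmetry we may assume $x_2(t)<a$. Put $a'=\min(a,\,x_{N-1}(t)-1)$, so that $a'>x_2(t)$. By nesting, $x_N(s)\ge a'+1$ for all $s<t$. Also $B(a')\le B(a)\le M^L_t$. Lemma 2(a) now gives $x_2(t)\ge a'$, a contradiction.

This proves (5). The independence of the two walks gives (6). ∎

When $\varepsilon=0$ we have $\tau_m=m$, and (5) becomes
$$T=W:=\min_a\max\big(A(a),B(a)\big).$$
The same number governs the random process.

**Theorem 2.** *For $0\le\varepsilon<1/2$,*
$$\min(\tau^L_W,\tau^R_W)\le T\le\max(\tau^L_W,\tau^R_W).$$
*Consequently,*
$$\Big|\mathbb E\,T-\frac W\delta\Big|\le\sqrt{\frac{2\varepsilon(1-\varepsilon)W}{\delta^3}},\qquad \mathbb E\Big(T-\frac W\delta\Big)^2\le\frac{8\varepsilon(1-\varepsilon)W}{\delta^3}.$$

*Proof.* For the upper bound on $T$, take in (5) a value of $a$ that attains $W$. For the lower bound, note that every $a$ has $A(a)\ge W$ or $B(a)\ge W$.

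The maximum and the minimum have means $W/\delta\pm\frac12\mathbb E|\tau_W^L-\tau_W^R|$, and $\mathbb E|\tau_W^L-\tau_W^R|\le\sqrt{2\operatorname{Var}\tau_W}$. Moreover,
$$(T-W/\delta)^2\le(\tau^L_W-W/\delta)^2+(\tau^R_W-W/\delta)^2.$$
Both estimates now follow from (2). ∎

We next replace (1) by a bound in terms of the spans alone.

**Theorem 3.** *For $0\le\varepsilon<1/2$ and every initial constellation with $L>1$,*
$$\mathbb E\,T\le\frac{N\lceil L\rceil/4+\lceil g\rceil-1}{1-2\varepsilon}.\tag{7}$$
*For all even integers $N\ge4$ and $L\ge2$ and every integer $g\ge0$, some constellation gives equality at $\varepsilon=0$. For these constellations and any fixed $\varepsilon<1/2$, the ratio of the two sides tends to $1$ as $NL+g\to\infty$.*

*Proof.* Translate so that $x_2=0$, and put $k=\lceil L\rceil-1\ge1$ and $\gamma=\lceil g\rceil-1$. Set $q_1=0$ and $q_N=k$. For $1<i<N$ choose $q_i\in\{0,\dots,k\}$ with $q_i\le x_i\le q_i+1$. Let
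$$\lambda=\frac1{Nk}\sum_iq_i\in[0,1].$$

For $j,q\in[0,k]$, convexity in $q$ gives $(j-q)_+\le j(1-q/k)$ and $(q-j)_+\le(k-j)q/k$. Hence, for integers $0\le j\le k-1$,
$$B(j+1)\le\sum_i(j+1-q_i)_++\gamma\le N(1-\lambda)(j+1)+\gamma,$$
$$A(j)\le\sum_i(q_i-j)_++\gamma\le N\lambda(k-j)+\gamma.$$

Let $(m,n)\in Y$. Since $B(0)=0$, there is a largest $j\in\{0,\dots,k\}$ with $B(j)\le m$. The definition of $Y$ forces $A(j)\ge n+1$. As $A(k)=0$, we have $j<k$, and therefore $B(j+1)\ge m+1$. It follows that
$$\lambda(m+1)+(1-\lambda)(n+1)\le N\lambda(1-\lambda)(k+1)+\gamma\le\frac{N\lceil L\rceil}4+\gamma.$$

Fix $t\ge1$ and put $U=\min(T,t)$. By Theorem 1, the pair of maxima lies in $Y$ at time $U-1$. Therefore
$$\lambda S^L_U+(1-\lambda)S^R_U\le \frac{N\lceil L\rceil}4+\gamma.$$
By optional stopping, the left side has mean $\delta\,\mathbb E\,U$. Letting $t\to\infty$ proves (7).

For sharpness, place $N/2-1$ agents at each of $0$ and $L$, and the two extremists at $-g$ and $L+g$. If $a>L/2-1$, then $B(a)\ge NL/4+g-1$. If $a\le L/2-1$, the same lower bound holds for $A(a)$. Together with (7) at $\varepsilon=0$, this gives $W=NL/4+g-1$. Theorem 2 completes the proof. ∎

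Whenever $S_0>d$, the numerator of (1) is at least $NL+g$, so (7) is strictly smaller. Moreover, (1) is unbounded as $d\to0$, whereas (7) holds even when $d=0$.

### 4.3 Extremists with little or no bias toward the group

**Theorem 4.** *Fix an initial constellation with $L>1$.*

*(a) As $\varepsilon\uparrow1/2$, $\ \mathbb E\,T\sim\dfrac{4|Y|}\pi\ln\dfrac1{1-2\varepsilon}$.*

*(b) If $\varepsilon=1/2$, then $\mathbb P(T>t)\sim\dfrac{2|Y|}{\pi t}$ as $t\to\infty$. Thus $T$ is almost surely finite and has infinite mean.*

*(c) If $\varepsilon>1/2$, then $\mathbb P(T=\infty)=(1-\rho)^2\sum_{(m,n)\in Y}\rho^{m+n}>0$, where $\rho=(1-\varepsilon)/\varepsilon$.*

*Proof.* The set $Y$ is finite, contains $(0,0)$, and does not depend on $\varepsilon$. For (a), sum (6) over $t$ and apply Lemma 1. For (b), insert (3) into (6). For (c), let $t\to\infty$ in (6) and use (4). ∎

## 5 Analysis of the Gathering Process in the Plane

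Let $c$ be the centroid of the agents, and define their spread $\sigma\ge0$ by $\sigma^2=\frac1N\sum_i|z_i-c|^2$. Its initial value is $\sigma_0$.

We first show that a drift brings $\sigma$ down to order $N/\delta$. We then show that, from any constellation, some sequence of jumps brings the perimeter down to $42$.

### 5.1 Two facts about the convex hull

Suppose the hull is not a point, and let $\varphi_v\in(0,\pi]$ be the exterior angle at the vertex $v$. Then $\sum_v\varphi_v=2\pi$.

For a unit vector $w$, put $H(w)=\max_i\langle z_i,w\rangle$. The directions $w$ with $H(w)=\langle v,w\rangle$ form an arc of length $\varphi_v$ centered at $n_v$, which we call the *normal arc* of $v$. For $w$ in the interior of this arc, $v$ is the only point of the hull that attains $H(w)$.

**Lemma 3.** *For every point $o$,*
$$\sum_v2\sin(\varphi_v/2)\,\langle v-o,n_v\rangle=\Pi.\tag{8}$$
*Moreover, the hull lies in a disk of radius $\Pi/4$, and $\sigma\le\Pi/4$.*

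*Proof.* Both facts are standard. Traverse the boundary, and let $t_v^-$ and $t_v^+$ be the unit directions of the edges entering and leaving $v$. Then $t_v^--t_v^+=2\sin(\varphi_v/2)\,n_v$. Regrouping $\sum_v\langle v-o,t_v^--t_v^+\rangle$ by edges gives the sum of the edge lengths, which is (8).

Choose boundary points $p,q$ that split the boundary into halves of equal length. Every boundary point $z$ satisfies
$$\Big|z-\frac{p+q}2\Big|\le\frac{|z-p|+|z-q|}2\le\frac\Pi4.$$
Since the centroid minimizes the mean squared distance to the agents, $\sigma\le\Pi/4$. ∎

### 5.2 The contraction of a widely spread group

Put
$$r=\frac N{4\delta},\qquad f(\sigma)=\sigma+3r\ln\Big(1+\frac\sigma r\Big).$$

**Lemma 4.** *For $0\le\varepsilon<1/2$, the first time $\theta$ at which $\sigma\le2r$ satisfies $\mathbb E\,\theta\le2r f(\sigma_0)$.*

*Proof.* Consider one step from a constellation with $\sigma>2r$, and let $\sigma'$ be the new spread. Measure the new positions from the old centroid $c$. All the numbers $\langle v-c,n_v\rangle$ are nonnegative, so Lemma 3 gives
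$$N\,\mathbb E\,\sigma'^2\le N\sigma^2+\sum_v\big(1-2\delta\langle v-c,n_v\rangle\big)\le N\sigma^2+N-\delta\Pi\le N\sigma^2+N-4\delta\sigma.$$
Write $y=r/\sigma<1/2$. Since $\sigma'-\sigma\le(\sigma'^2-\sigma^2)/(2\sigma)$, we obtain $\mathbb E\,\sigma'-\sigma\le-(1-y)/(2r)$.

The function $f$ is concave, with $f'(\sigma)=(1+4y)/(1+y)$. Hence
$$\mathbb E f(\sigma')-f(\sigma)\le-\frac{(1-y)(1+4y)}{2r(1+y)}\le-\frac1{2r},$$
where the last inequality uses $y\le1/2$. As $f\ge0$, optional stopping proves the lemma. ∎

### 5.3 A favorable sequence of jumps

The term $+N$ in the last proof is the obstacle to a radius independent of $N$. A thin hull may have many vertices whose jumps, in either direction, take them farther from the center.

We make such an agent mark time by sending it outward and then letting it jump back. The return is imperfect, because its bisector changes in between. However, the total error over all agents is bounded by an absolute constant.

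**Lemma 5.** *From any constellation with spread $\sigma$, one can choose the jumps, inward or outward at each vertex, so that $\Pi\le42$ after at most $N\sigma^2$ steps.*

*Proof.* Fix the origin at the initial centroid. At each time write $h_v=\langle v,n_v\rangle$, which may have either sign. Every agent is either *free* or *pending*, and at first all are free. The agent that moves from $v$ is given the following instruction.

- If it is free and $|h_v|<1/2$, it jumps to $v+n_v$ and becomes pending.
- Otherwise it jumps to $v-n_v$ if $h_v\ge0$, and to $v+n_v$ if $h_v<0$. It is free afterward.

*Step 1: pending agents.* Suppose an agent jumps outward from a vertex $p$ in the direction $u=n_p$. Any other agents at $p$ stay there. Agents at points $z\ne p$ have $\langle z,u\rangle<\langle p,u\rangle$ and move by at most one. After the step, the agent at $p+u$ is therefore the unique maximizer of $\langle\cdot,u\rangle$.

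Thus a pending agent is the sole occupant of a vertex $v$, and it moves in the very next step. The direction $u_v$ of its last jump lies in the normal arc of $v$. By the first instruction,
$$b_v:=\langle v,u_v\rangle\in(1/2,\,3/2).$$

*Step 2: a potential.* Define the *anchor* of a free agent to be its position, and the anchor of a pending agent to be its previous position $v-u_v$. Let $\Phi\ge0$ be the sum of the squared norms of the anchors. Initially $\Phi=N\sigma^2$.

In one step, a free agent moving from $v$ changes $\Phi$ by $-2(|h_v|-1/2)_+$. A pending agent changes it by
$$\big(|v|^2-2|h_v|+1\big)-\big(|v|^2-2b_v+1\big)=2(b_v-|h_v|).$$
Put $e_v=(b_v-|h_v|)_+$ at vertices with a pending agent, and $e_v=0$ at the others. Since $b_v<3/2$, in every case the change is at most $-2(h_v-3/2)_++2e_v$. By (8),
$$\sum_v2(h_v-\tfrac32)_+\ge\sum_v2\sin(\varphi_v/2)\,(h_v-\tfrac32)\ge\Pi-\tfrac32\sum_v\varphi_v=\Pi-3\pi.$$
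The total change therefore satisfies
$$\Delta\Phi\le-\Pi+3\pi+2\sum_ve_v.\tag{9}$$

*Step 3: vertices with $|v|\le3$.* At a pending vertex, $u_v$ lies in the normal arc, so $|u_v-n_v|\le\varphi_v/2$. Hence
$$e_v\le|\langle v,u_v-n_v\rangle|\le\tfrac32\varphi_v.$$
These vertices contribute at most $3\pi$ to $\sum_v e_v$.

*Step 4: vertices with $|v|>3$.* When $e_v>0$, it is the length of the interval $I_v=(|h_v|,b_v)\subset(0,3/2)$. We claim that each level $\ell\in(0,3/2)$ belongs to $I_v$ for at most four vertices with $|v|>3$.

Fix $\ell$ and consider only such vertices. For each of them $\langle v,n_v\rangle<\ell<\langle v,u_v\rangle$. Hence there is a direction $w_v$ in the interior of its normal arc with $H(w_v)=\langle v,w_v\rangle=\ell$. Different vertices give different directions.

Let $J_v$ be the open arc of unit vectors $w$ with $\langle v,w\rangle>\ell$. It has $w_v$ as an endpoint. Its length is $2\arccos(\ell/|v|)$, which exceeds $2\pi/3$. Since $H>\ell$ on $J_v$, it contains none of the directions $w_{v'}$.

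Orient the circle counterclockwise. If two open arcs with different starting points intersect, one of them contains the starting point of the other. So the arcs $J_v$ that start at $w_v$ are pairwise disjoint, and there are at most two of them. Likewise at most two arcs $J_v$ end at $w_v$. This proves the claim.

Integrating over $\ell$ shows that these vertices contribute at most $4\cdot\frac32=6$ to $\sum_v e_v$.

*Step 5: conclusion.* Inequality (9) now reads
$$\Delta\Phi\le-\Pi+9\pi+12<-\Pi+41.$$
Each step taken while $\Pi>42$ lowers $\Phi$ by more than $1$. There can be at most $N\sigma^2$ consecutive such steps from the start. ∎

### 5.4 The gathering time

**Theorem 5.** *Let $0<\varepsilon<1/2$ and $N\ge2$. There is a finite constant $C(N,\varepsilon)$ such that, for every initial constellation in the plane,*
$$\mathbb E\,T_{\rm pl}\le\frac{N\sigma_0}{2\delta}+\frac{3N^2}{8\delta^2}\ln\Big(1+\frac{4\delta\sigma_0}N\Big)+C(N,\varepsilon).\tag{10}$$
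*At time $T_{\rm pl}$ all $N$ agents lie in a disk of radius $10.5$. For even $N\ge4$, the coefficient $N/(2\delta)$ of $\sigma_0$ cannot be lowered.*

*Proof.* Put $m=\lceil4Nr^2\rceil$. Let $\theta_1$ be the first time with $\sigma\le2r$, and let $\theta_{j+1}$ be the first such time at or after $\theta_j+m$. Call trial $j$ successful if $\Pi\le42$ at some time in $[\theta_j,\theta_j+m]$.

Lemma 5 prescribes at most $Nm$ jumps that guarantee success, and each has probability at least $\varepsilon$. Given the history up to $\theta_j$, trial $j$ therefore succeeds with probability at least $\varepsilon^{Nm}$.

No agent moves by more than one in a step, so $\sigma$ changes by at most one per step. By Lemma 4, the conditional mean of $\theta_{j+1}-\theta_j$ is at most $m+2rf(2r+m)$.

Let $J$ be the index of the first successful trial. Then $T_{\rm pl}\le\theta_{J+1}$. The event $\{J\ge j\}$ is determined at time $\theta_j$ and has probability at most $(1-\varepsilon^{Nm})^{j-1}$. Summing over $j$ gives
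$$\mathbb E\,T_{\rm pl}\le2rf(\sigma_0)+\varepsilon^{-Nm}\big(m+2rf(2r+m)\big).$$
This is (10), with the second term as $C(N,\varepsilon)$. The radius $42/4$ comes from Lemma 3.

For optimality, put $N/2$ agents at each end of a segment of even integer length $L$, so that $\sigma_0=L/2$. Until time $T_{\rm pl}$ the planar rule coincides with the rule on the line, and at that time the total span is at most $21$. Continuing with the rule on the line and applying (7), we get
$$\mathbb E\,T\le\mathbb E\,T_{\rm pl}+\frac{21N/4+20}\delta.$$
By Theorem 3, $\mathbb E\,T\sim NL/(4\delta)=N\sigma_0/(2\delta)$ as $L\to\infty$. ∎

## 6 Comparison with Simulation Results

On the line, the number $W$ is close to a familiar statistic of the initial opinions.

**Lemma 6.** *Suppose the initial centroid $c$ lies in $[x_2,x_{N-1}]$, and put $F=\frac12\sum_i|x_i-c|$. Then $|W-F|\le N$.*

*Proof.* We have $F=\sum_i(x_i-c)_+=\sum_i(c-x_i)_+$. Thus $A(c)\le F$ and $B(c)\le F+N$, which gives $W\le F+N$.

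For the lower bound, take any $a$. At most $N-1$ agents lie strictly on a given side of $c$. If $a\le c$ and $a+1<x_{N-1}$, then
$$A(a)\ge\sum_i(x_i-c-1)_+-1\ge F-N.$$
In the remaining cases $a>x_2$ and $a\ge c-1$, so $B(a)\ge\sum_i(c-1-x_i)_+-1\ge F-N$. ∎

Suppose the initial positions are independent and uniform on an interval of length $D$, and let $N,D\to\infty$ with $\varepsilon<1/2$ fixed. By the law of large numbers, $F/(ND)\to1/8$ in probability, and the centroid lies in the core with probability tending to one. Also $L/D\to1$ in probability. Lemma 6 and Theorem 2 give
$$\frac{T}{NL/(8\delta)}\longrightarrow1\quad\text{in probability}.$$
The denominator is asymptotically one eighth of the term $NS_0/\delta$ in (1). This proves the factor of eight that Rabinovich and Bruckstein observed.

The table uses the data of Figure 5 in [Rabinovich and Bruckstein 2018], with $N=400$, $S_0=500$ and 100 runs per entry. The prediction is within one percent in each row.

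| $\varepsilon$ | bound plotted there | simulated mean | $NL/(8\delta)$ |
|---|---|---|---|
| 0.01 | 204,492 | 25,741 | 25,561 |
| 0.10 | 250,503 | 31,443 | 31,313 |
| 0.25 | 400,805 | 50,510 | 50,100 |
| 0.40 | 1,002,013 | 126,065 | 125,250 |

## 7 Concluding remarks

On the line, the time to consensus is the time at which the maxima of two independent walks leave a finite set, and that set can be read off from the initial opinions. The exact law, the sharp worst case and the transition at $\varepsilon=1/2$ all follow from this description.

The planar picture is less complete. Our constant $C(N,\varepsilon)$ is exponential in $N^4\delta^{-2}\ln(1/\varepsilon)$, and we have a polynomial time bound only for reaching spread $N/(2\delta)$ (Lemma 4). We have not tried to optimize the radius $10.5$, and Theorem 5 does not cover $\varepsilon=0$. The theorem also concerns reaching a small disk, which the group may later leave through a run of outward jumps. It remains open how large the planar cluster typically is as $N$ grows, and whether it reaches a size independent of $N$ in polynomial time.
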